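# The Sample Complexity of Random-Projection Conditional Independence Tests: Merging versus Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to test conditional independence (CI) between two $d$-dimensional vectors is to run a scalar test on $k$ random projections and merge the p-values. This paper determines how many observations such reductions need when the dependence lies in hidden low-dimensional subspaces and first appears in moments of order $m$. Over all base tests and all merging rules valid under arbitrary dependence, the answer is $n\asymp d^m/(\log k)^{m-1}$. Bonferroni's rule attains this rate, so polynomially many projections gain only logarithmic factors. Pooling the projections before any p-value is formed does quadratically better: an explicit rank test needs $n\lesssim d^{m/2}+d^m/\sqrt k$. Its level holds in finite samples, for every $d$ and $k$, under regularity of the scalar projections alone. For $k\ge d$, the optimum over all tests that are valid whenever the $k$ projected nulls hold is $d^{m/2}+d^m/k$, up to powers of $\log k$. The pooled test is calibrated by a new, fully empirical Bernstein inequality for degenerate U-statistics.

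## 1 Introduction

Let $X,Y\in\mathbb R^d$ and $Z\in\mathbb R$. From $n$ independent observations, we wish to test

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{against}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

Some regularity in $Z$ is unavoidable [21], but regularity of a whole $d$-dimensional conditional law is a strong requirement. The RP-CIT procedure of Jin, Chen, Li and Teng [13] asks for it only along one-dimensional projections. It applies a scalar CI test to $k$ random projections and combines the p-values by a Bonferroni or top-$r$ rule.

Jin et al. bound the limiting Type II error by $(1-\pi)^k$, for fixed $d$ and an unquantified capture probability $\pi>0$. Their experiments show that power against signals of fixed strength collapses as $d$ grows, and they leave the design of other aggregation rules open. The question behind these findings is whether the collapse comes from projecting or from the way the projections are combined.

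This paper answers that question. For a signal of fixed strength and order $m$ (Assumption 2.4), the sample sizes are as follows. Linear dependence has $m=2$.

| Use of the $k$ projections | Sample size | Statement |
|---|---|---|
| Best merging of p-values | $d^m/(\log k)^{m-1}$ | sharp up to constants |
| Pooled rank test (Algorithm 1) | $d^{m/2}+d^m/\sqrt k$ | upper bound |
| Best test valid under the $k$ projected nulls, $k\ge d$ | $d^{m/2}+d^m/k$ | sharp up to powers of $\log k$ |
| The same, for $d^m\le k\le\exp(d^{1-2/m})$ | $(d/\log k)^{m/2}$ | sharp up to constants |

> **Algorithm 1** Pooled projection test
>
> **Require:** the sample; number of projections $k$; block size $q\ge2$; smoothness bound $L\ge1$; level $\alpha$.
> 1. Draw $k$ independent pairs of uniform directions and project $X$ and $Y$.
> 2. Sort by $Z$ and form $2N$ consecutive blocks of size $q$, where $N=\lfloor n/(2q)\rfloor$. Let $z_i$ be the first $Z$-value of block $i$, and $h_i$ the range of its $Z$-values.
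> 3. Set $x=\log(q^2/\alpha)$ and $B=4q^2L^2\sum_i h_i^2$.
> 4. For all $a,a'\ge1$ with $a+a'\le q$, compute $F,V_1,V_2$ from (1) and (2).
> 5. **Reject** if $|F|>C_0\{\sqrt x\,V_1+xV_2+(x+B)^2\}$ for some $(a,a')$, with $C_0$ from Theorem 2.3.

The contributions are the following.

- We find the sample complexity of p-value merging. The lower bound covers every base test and every data-independent choice of directions, and extends to the Beta-$\lambda$ top-$r$ rule of [13].
- We construct a pooled test that reduces the dimension exponent from $m$ to $m/2$ and needs no condition on the dependence among projections.
- We show that this exponent is optimal for polynomially many projections, among all tests whose validity rests on the scalar subproblems.
- We prove an empirical Bernstein inequality for degenerate U-statistics whose additive term does not grow with the sample size.

## 2 The pooled projection test

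Section 2.1 fixes notation, Section 2.2 defines the statistic, and Section 2.3 states its guarantees.

### 2.1 Notation

A projection is a pair $\omega=(u,u')$ of unit vectors. Primes refer to the $Y$ side. For $\omega_1,\dots,\omega_k$, put $X^\ell=u_\ell\cdot X$ and $Y^\ell=u'_\ell\cdot Y$, and call $((X^\ell,Y^\ell)_{\ell\le k},Z)$ the *array*. Write $\Lambda=\log(ek)$. The probabilists' Hermite polynomials are $\mathrm{He}_j$, and $H_j=\mathrm{He}_j/\sqrt{j!}$.

The error levels $\alpha,\beta>0$ are fixed, with $\alpha+\beta<1$. Constants $c,C$, and those implicit in $\lesssim$, may depend on $\alpha,\beta,q$, on a tolerance $\varepsilon$, and on $\Pi$ and $L_0$ below. They never depend on $n,k,d$ or the signal strength $\sigma$.

### 2.2 Algorithm

**Rank scores.** Let $G_{(1)}<\dots<G_{(q)}$ be standard normal order statistics. For $1\le a<q$, solve

$$\sum_{j=1}^q\psi_a(j)\,\mathbb E\,\mathrm{He}_l(G_{(j)})=\mathbf 1\{l=a\},\qquad l=0,\dots,q-1,$$

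and rescale so that $\max|\psi_a|=1$. Lemma C.1 shows that the solution exists. For $q=3$, $\psi_1\propto(-1,0,1)$ and $\psi_2\propto(1,-2,1)$.

Let $R_i^\ell$ and $R_i'^\ell$ be the within-block ranks of $X^\ell$ and $Y^\ell$ for the first observation of block $i$. Ties are broken independently at random.

**Pooling.** For odd blocks $i$ and even blocks $j$, define

$$s_i^\ell=\psi_a(R_i^\ell)\,\psi_{a'}(R_i'^\ell),\qquad K_{ij}=e^{-|z_i-z_j|}\,\frac1k\sum_{\ell=1}^k s_i^\ell s_j^\ell, \tag{1}$$

$$F=\sum_{i,j}K_{ij},\qquad V_1^2=\sum_i\Big(\sum_jK_{ij}\Big)^2+\sum_j\Big(\sum_iK_{ij}\Big)^2,\qquad V_2^2=\sum_{i,j}K_{ij}^2. \tag{2}$$

**Computational cost.** For fixed $q$ the cost is $O(knd+kn^2)$, the same order as RP-CIT.

### 2.3 Theoretical properties

#### 2.3.1 Type I error control

**Assumption 2.1** (Projected regularity). For each $\ell$, the conditional laws of $X^\ell$ and of $Y^\ell$ given $Z=z$ are $L_\ell$-Lipschitz in $z$ in total variation, and $k^{-1}\sum_\ell L_\ell^4\le L^4$.

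**Theorem 2.2** (Type I error control). *Let the array have any law on $\mathbb R^{2k+1}$ that satisfies Assumption 2.1 and $X^\ell\perp\!\!\!\perp Y^\ell\mid Z$ for each $\ell$. For all $n$ and $k$, steps 2–5 of Algorithm 1 reject with probability at most $\alpha$.*

Suppose $H_0$ holds, and let $L(\omega)$ be the Lipschitz constant along a uniform pair $\omega$. By Markov's inequality, the default $L=\sqrt n$ gives level at most $\alpha+n^{-2}\,\mathbb E L(\omega)^4$, for every $d$ and $k$.

The calibration comes from the next result.

**Theorem 2.3** (Empirical Bernstein inequality). *Let $\xi_1,\dots,\xi_N,\zeta_1,\dots,\zeta_N$ be independent, and let $K_{ij}=K_{ij}(\xi_i,\zeta_j)\in[-1,1]$. Suppose that*

$$|\mathbb E(K_{ij}\mid\zeta_j)|\le b_i,\qquad|\mathbb E(K_{ij}\mid\xi_i)|\le b_j',\qquad|\mathbb EK_{ij}|\le b_ib_j',$$

*for constants with $\sum_i b_i\le B$ and $\sum_jb_j'\le B$. There is an absolute constant $C_0$ such that, for every $x\ge1$, the quantities (2) satisfy*

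$$\mathbb P\Big(|F|>C_0\{\sqrt x\,V_1+xV_2+(x+B)^2\}\Big)\le e^{-x}.$$

The case $B=0$ is that of degenerate kernels. The result cannot be obtained by inserting an upper confidence bound for $\operatorname{Var}F$ into a standard inequality. An unseen value of $\xi_i$, of probability about $1/N$, can add order $N$ to that variance. This would put a term $\sqrt N$ in the threshold and raise $d^{m/2}$ to $d^{2m/3}$.

#### 2.3.2 Power analysis

**Assumption 2.4** (Hidden dependence). Fix $d_0$ and a family $\Pi=(\Pi_z)_{z\in[0,1]}$ of centered laws of $(S,S')\in\mathbb R^{d_0}\times\mathbb R^{d_0}$, not all of them product laws. The map $z\mapsto\Pi_z$ is Lipschitz in the 1-Wasserstein distance, and $\sup_z\mathbb E_z e^{c_0(|S|^2+|S'|^2)}<\infty$ for some $c_0>0$.

For $\sigma\ge1$, the class $\mathcal A$ consists of all laws of the form

$$X=\mu(Z)+\sigma US+(I-UU^\top)G,\qquad Y=\mu'(Z)+\sigma U'S'+(I-U'U'^\top)G'.$$

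Here $Z\sim\mathrm{Unif}[0,1]$ and $(S,S')\mid Z\sim\Pi_Z$. The vectors $G,G'\sim N(0,I_d)$ are independent of each other and of $(S,S',Z)$. The matrices $U,U'\in\mathbb R^{d\times d_0}$ have orthonormal columns, and $\mu,\mu'$ are $L_0\sqrt d$-Lipschitz.

Two numbers govern the results. The *dilution* is $D=d/\sigma^2$, so a signal of fixed strength has $D\asymp d$. The *order* $m$ is the least value of $a+a'$ for which

$$\Gamma_z(g,g')=\operatorname{Cov}_z\{(g\cdot S)^a,(g'\cdot S')^{a'}\}$$

is not identically zero in $(z,g,g')$. It is finite because sub-Gaussian laws are determined by their moments. We fix a minimizing pair $(a,a')$.

For example, the latent rank-one benchmark A1 of [13] has $m=2$. The dependence $S'=|S|-\mathbb E|S|$, with $S$ Gaussian, has $m=3$.

**Theorem 2.5** (Power). *Let $q\ge m$ and $1\le L\le\sqrt n$. If $D\ge C$, $k\ge C$ and*

$$n\ge C\big(D^{m/2}+D^m/\sqrt k\big),$$

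*then Algorithm 1 has power at least $1-\beta$ against every law in $\mathcal A$.*

The proofs for this section are in Appendices C.1–C.3.

## 3 Limits of aggregation

Let $\mathcal N$ be the class of laws of real triples $(X^\ell,Y^\ell,Z)$ such that $Z\sim\mathrm{Unif}[0,1]$, $X^\ell\perp\!\!\!\perp Y^\ell\mid Z$, and both conditional marginals are 1-Lipschitz in total variation. Tests may be randomized and may depend on the directions. The directions are independent of the data.

**Definition 3.1.** A test based on $n$ arrays is *modular* if it has level $\alpha$ under every law on $\mathbb R^{2k+1}$ whose $k$ triples all lie in $\mathcal N$.

A *merging test* computes from the $\ell$-th projected sample a p-value $p_\ell$ that is valid on $\mathcal N$. It then applies a rule that has level $\alpha$ for arbitrarily dependent valid p-values.

Merging tests are modular, and so is Algorithm 1 by Theorem 2.2. Let $n_{\rm merge}$ and $n_{\rm mod}$ be the least $n$ at which a test of the respective kind, with $k$ independent uniform pairs, has power at least $1-\beta$ throughout $\mathcal A$. *Worst-case power* means the infimum of the power over $\mathcal A$.

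### 3.1 Beyond Bonferroni: all merging rules

**Theorem 3.2** (Sample complexity of merging). *Fix $\varepsilon>0$ and let $\Lambda\le cD$.*

*(i) Suppose $n\le cD^m/\Lambda^{m-1}$. For any $k$ pairs of directions, every merging test has worst-case power at most $\alpha+\varepsilon$. For any valid base tests, the rule that rejects when at least $r$ p-values are at most $t$ has worst-case power at most $(1+\varepsilon)kt/r+\varepsilon$.*

*(ii) If $k\ge C$, then*

$$n_{\rm merge}\asymp D^m/\Lambda^{m-1},$$

*and Bonferroni's rule attains this rate with a suitable base test.*

For $\alpha\le1/2$, the Beta-$\lambda$ threshold of [13] is at most $r/(\lambda k)$, because $\mathrm{Bin}(k,r/k)$ has median $r$. Below the rate in (i), its worst-case power is therefore at most $(1+\varepsilon)/\lambda+\varepsilon$, for every $r$.

### 3.2 Beyond p-values: all modular tests

**Theorem 3.3** (Sample complexity of modular tests). *Fix $\varepsilon>0$ and let $\Lambda\le cD$.*

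*(i) If $n\le c(D/\Lambda)^{m/2}$, then for any $k$ pairs of directions every modular test has worst-case power at most $\alpha+\varepsilon$. For independent uniform directions, the same holds if $n\le c(D/\Lambda)^m/k$.*

*(ii) If $k\ge d$, then $n_{\rm mod}\lesssim d+D^{m/2}+D^m/k$. If also $k\ge D^m$, then $n_{\rm mod}\lesssim d+(D/\Lambda)^{m/2}$.*

Taking $\sigma=1$ gives the last two rows of the table in Section 1. With $k=\lceil D^m\rceil$, Algorithm 1 is within a factor $O\{(\log D)^{m/2}\}$ of every modular test.

## 4 Conclusion

Of the exponent $m$ paid by tests that merge projected p-values, half is caused by the merging and is removed by pooling. The other half is paid by every test that uses polynomially many projections and derives its validity from the scalar subproblems alone.

## A Related work

**Random projections.** The framework and the question come from Jin et al. [13]. Projected p-values are also combined in [4, 19]. That typical projections hide non-Gaussian structure goes back to [6]. Banerjee and Deb [2] study the skewness retained by random directions under a rank-one alternative. To our knowledge, no earlier work gives lower bounds over all base tests and aggregation rules for such reductions.

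**Merging p-values.** Vovk, Wang and Wang [22] study admissibility under arbitrary dependence. Guo and Shah [11] show that conservative merging loses power, and recalibrate it asymptotically by subsampling. The rare-event device behind Theorem 3.3(i) is that of Bahadur and Savage [1].

**Hidden low-dimensional structure.** Hermite expansions for hidden-direction models, and the scale $d^{m/2}$, are familiar from computational lower bounds [7, 8]. Here the same scale arises from a validity requirement, with computation unrestricted. Distance and kernel tests have their own loss of sensitivity to nonlinear dependence in high dimension [23].

**Quadratic statistics.** The statistic $F$ is a cross U-statistic in the style of [5, 15]. Grouping by nearby $Z$-values is standard [14], and the scores are Gaussian-adapted relatives of the weights of L-moments [12].

Theorem 2.3 is a second-order counterpart of the empirical Bernstein inequality [18]. The bounds of [10] involve population variances. Those of [3] estimate the variances, and recover the known-covariance rate under conditions on the sample size. The self-normalized results of [9] are asymptotic. Our row truncation is in the spirit of [16].

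## B Limitations

The lower bounds concern modular tests with data-independent directions. They do not restrict tests that learn their directions, or tests that exploit the linear relations within the array for calibration. They apply to an asymptotic base test, such as the one in [13], once it is calibrated to be valid on $\mathcal N$.

The power results assume isotropic Gaussian noise outside the hidden subspaces; the level guarantee does not. The tests in Theorems 3.2(ii) and 3.3(ii) are tuned to the model, and the second uses an exhaustive search. Algorithm 1 has neither drawback, but it is not claimed to be optimal for $k\ll D^m$. The constant $C_0$ has not been optimized, and no experiments are reported.

## C Proofs

### C.1 Proof of Theorem 2.3

Constants in this subsection are absolute. For independent $Y_i$ and $x\ge1$, each of the following holds with probability at least $1-4e^{-x}$.

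- **(F1)** In a Hilbert space, $\|\sum(Y_i-\mathbb EY_i)\|\lesssim\sqrt x\,\{(\sum\|Y_i\|^2)^{1/2}+v\}$, where $v^2=\sum\mathbb E\|Y_i\|^2$.
- **(F2)** If $0\le Y_i\le R$, then $\sum Y_i\lesssim\sum\mathbb EY_i+xR$ and $\sum\mathbb EY_i\lesssim\sum Y_i+xR$.
- **(F3)** If $Y_i\ge0$, then $\sum\mathbb EY_i\le\sum Y_i+(2x\sum\mathbb EY_i^2)^{1/2}$.

Fact (F2) is Chernoff's bound and (F3) is from [17]. For (F1), take an independent copy $\tilde Y$. By symmetry and Hoeffding's inequality in Hilbert space [20], $\|\sum(Y_i-\tilde Y_i)\|^2\le2x\sum\|Y_i-\tilde Y_i\|^2$ except with probability $2e^{-x}$. By Markov's inequality, with probability at least $1/2$ both $\|\sum(\tilde Y_i-\mathbb EY_i)\|$ and $(\sum\|\tilde Y_i\|^2)^{1/2}$ are at most $2v$. This event is independent of $Y$, and (F1) follows.

We use these facts a bounded number of times, so all bounds below hold outside an event of probability $Ce^{-x}$. Replacing $x$ by $x+\log C$ then gives the theorem. Write $\mathbb E_\xi$ and $\mathbb E_\zeta$ for integration over the $\xi$'s and the $\zeta$'s. Assume $N\ge8x$, since otherwise $|F|\le64x^2$. Put $\Theta=V_2+x$.

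**Heavy rows.** Let $v_i^2=\sum_j\mathbb E_\zeta K_{ij}^2$, a function of $\xi_i$. Append an independent uniform variable to each $\xi_i$ to break ties. We can then choose a deterministic $T$ and indicators $I_i=I_i(\xi_i)$ such that

$$\sum_i\mathbb EI_i=8x,\qquad v_i\ge T\text{ if }I_i=1,\qquad v_i\le T\text{ if }I_i=0 .$$

By Chernoff's bound, $4x\le\sum I_i\le16x$. Given $\xi$, the variables $\sum_iI_iK_{ij}^2$ are independent over $j$, lie in $[0,16x]$, and have total mean at least $4xT^2$. Hence (F2) gives $\sqrt x\,T\lesssim\Theta$. Define $I_j'$ and $T'$ for columns in the same way, so that $\sqrt x\,T'\lesssim\Theta$.

Let $G_{ij}=(1-I_i)(1-I_j')K_{ij}$. Inclusion–exclusion and Cauchy–Schwarz give

$$\Big|F-\sum_{i,j}G_{ij}\Big|\lesssim\sqrt x\,V_1+x^2. \tag{3}$$

**Variance of the truncated array.** Set

$$W^2=\sum\mathbb EG_{ij}^2,\qquad A^2=\sum\mathbb E_\zeta G_{ij}^2,\qquad A'^2=\sum\mathbb E_\xi G_{ij}^2 .$$

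The quantity $A^2$ is a sum over $i$ of independent terms in $[0,T^2]$. By (F2), $W\lesssim A+\Theta$. Likewise $A'\lesssim W+\Theta$.

Let $\mathcal H=\bigoplus_jL^2(\zeta_j)$, with norm $\|\cdot\|$, and let $g_i=(G_{ij}^2(\xi_i,\cdot))_j\in\mathcal H$. Since $|G_{ij}|\le1$, we have $\sum\|g_i\|^2\le A^2$ and $\sum\mathbb E\|g_i\|^2\le W^2$. Also

$$\Big\|\sum_i\mathbb Eg_i\Big\|^2=\sum_j\mathbb E\Big(\sum_i\mathbb E_\xi G_{ij}^2\Big)^2\le T'^2W^2 .$$

Thus (F1) gives $\|\sum g_i\|\lesssim T'W+\sqrt x(A+W)$. Now apply (F3), given $\xi$, to the column sums $\sum_iG_{ij}^2$:

$$A^2\le V_2^2+\sqrt{2x}\,\Big\|\sum_ig_i\Big\|\lesssim\Theta^2+\Theta(A+W).$$

Together with $W\lesssim A+\Theta$, this yields

$$A+A'+W\lesssim\Theta. \tag{4}$$

**The drift caused by truncation is observable.** Let $S_j=\sum_iG_{ij}$, $c_j=\mathbb E_\xi S_j$ and $r_i=\sum_j\mathbb E_\zeta G_{ij}$. The hypotheses give

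$$|\mathbb E_\xi G_{ij}|\le b_i+\mathbb EI_i,\qquad|\mathbb EG_{ij}|\le(b_i+\mathbb EI_i)(b_j'+\mathbb EI_j').$$

Hence $|c_j|\le B+8x$ and $|\sum\mathbb EG_{ij}|\le(B+8x)^2$.

Put $\Xi=V_1+\sqrt x(\Theta+B)$, and write $|\cdot|$ for the Euclidean norm. At most $16x$ rows were deleted, so $|S|\le V_1+4\sqrt x\,V_2$. Given $\zeta$, apply (F1) to the rows of $G$. By (4), $|S-c|\lesssim\sqrt x(V_2+A')\lesssim\Xi$, and so $|c|\lesssim\Xi$.

The $c_j$ are independent, so (F2) gives $\|c\|^2=\sum\mathbb Ec_j^2\lesssim|c|^2+x(B+8x)^2\lesssim\Xi^2$. By symmetry, $|r|^2+\sum\mathbb Er_i^2\lesssim\Xi^2$.

**Conclusion.** Decompose

$$\sum_{i,j}G_{ij}=\sum_j(S_j-\mathbb E_\zeta S_j)+\sum_i(r_i-\mathbb Er_i)+\sum_{i,j}\mathbb EG_{ij}.$$

By (F1), the second term is $O(\sqrt x\,\Xi)$. By (F1) given $\xi$, the first is $O\{\sqrt x(|S|+\|S\|)\}$, where $\|S\|^2=\sum_j\mathbb E_\zeta S_j^2$. A last use of (F1), in $\mathcal H$, gives $\|S\|\le\|c\|+C\sqrt x(A+W)\lesssim\Xi$. Therefore $|\sum G_{ij}|\lesssim\sqrt x\,\Xi+(x+B)^2$, and (3) completes the proof. □

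### C.2 Rank scores and proof of Theorem 2.2

For $t\in\mathbb R^q$ and $G\sim N(0,I_q)$, let $\Psi_a(t)$ be the mean of $\psi_a$ evaluated at the rank of the first coordinate of $t+G$.

**Lemma C.1** (Vanishing to order $a$). *The scores $\psi_a$ exist. There is a homogeneous polynomial $P_a$ of degree $a$ such that, for all $t$,*

$$|\Psi_a(t)|\lesssim|t|^a,\qquad|\Psi_a(t)-P_a(t)|\lesssim|t|^{a+1}.$$

*The coefficient of $t_1^a$ in $P_a$ is some $\gamma_a\ne0$. The coefficient of $t_j^a$ is $-\gamma_a/(q-1)$ for $j\ge2$.*

*Proof.* A nontrivial linear combination of the densities of $G_{(1)},\dots,G_{(q)}$ is the normal density times a nonzero polynomial of degree below $q$ in the normal distribution function. It has at most $q-1$ sign changes. It is therefore not orthogonal to the polynomial with simple zeros at exactly those points. So the system defining $\psi_a$ is nonsingular.

We claim that

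$$\sum_j\psi_a(j)\,\mathbb E\{f(G_{(j)})\,p(G)\}=0 \tag{5}$$

whenever $f$ is a polynomial, $p$ is a symmetric polynomial and $\deg f+\deg p<a$. We use induction on $\deg p$. For constant $p$, (5) is the definition of $\psi_a$. Otherwise it suffices to take $p=\tilde p\sum_i\mathrm{He}_l(G_i)$, with $\tilde p$ symmetric and $l\ge1$. Gaussian integration by parts gives

$$\mathbb E\{f(G_{(j)})p\}=\mathbb E\{(f'\,\mathrm{He}_{l-1})(G_{(j)})\,\tilde p\}+\mathbb E\Big\{f(G_{(j)})\sum_i\mathrm{He}_{l-1}(G_i)\,\partial_i\tilde p\Big\}.$$

In both terms, the total degree and the degree of the symmetric factor have decreased. This proves (5).

Let $R$ be the rank of $G_1$; it is independent of the order statistics. A polynomial symmetric in $G_2,\dots,G_q$ is a sum of terms $f(G_1)p(G)$ with $p$ symmetric and no larger total degree. So (5) shows that $\psi_a(R)$ is orthogonal to all polynomials of degree below $a$.

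The derivatives of $\Psi_a$ of each order are bounded, and $\partial^\nu\Psi_a(0)=\mathbb E\{\psi_a(R)\prod_j\mathrm{He}_{\nu_j}(G_j)\}$. Taylor's theorem now gives both bounds. The definition of $\psi_a$ gives $\gamma_a\ne0$. The coefficients of $t_1^a,\dots,t_q^a$ sum to zero, because $\sum_j\mathrm{He}_a(G_j)$ is independent of $R$. The last $q-1$ of them are equal by symmetry. □

*Proof of Theorem 2.2.* Condition on all $Z$-values, so that the blocks are independent. If the $q$ values of $X^\ell$ in block $i$ had a common law, $R_i^\ell$ would be uniform and $\psi_a(R_i^\ell)$ would have mean zero. Hence $|\mathbb E\psi_a(R_i^\ell)|\le2qL_\ell h_i$, and the same holds on the $Y$ side.

Conditional independence gives $|\mathbb Es_i^\ell|\le4q^2L_\ell^2h_i^2$. Theorem 2.3 therefore applies with $b_i=4q^2L^2h_i^2$, and likewise for even blocks. A union bound over at most $q^2$ pairs $(a,a')$ finishes the proof. □

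### C.3 Proofs for the power analysis

For a direction $u$, put

$$\nu=(1-|U^\top u|^2)^{1/2},\qquad\rho=\sigma U^\top u/\nu,\qquad\hat u=(I-UU^\top)u/\nu .$$

Then $u\cdot X=u\cdot\mu(Z)+\nu(\rho\cdot S+\hat u\cdot G)$. Define the primed quantities likewise, and let $\eta=|\rho|+|\rho'|$. For two projections $\omega,\tilde\omega$, let $\chi$ be the inner product of their vectors $\hat u$, and $\chi'$ that of their vectors $\hat u'$.

Condition on the $Z$-values. Let $\varsigma_i$ be the maximum, over the values $z$ in block $i$, of

$$|u\cdot\{\mu(z)-\mu(z_i)\}|/\nu+|u'\cdot\{\mu'(z)-\mu'(z_i)\}|/\nu' .$$

Write $s_i(\omega)$ for the score (1) along $\omega$. Set $\theta_i(\omega)=\mathbb Es_i(\omega)$ and $\kappa_i(\omega,\tilde\omega)=\mathbb E\{s_i(\omega)s_i(\tilde\omega)\}$.

**Lemma C.2** (Block moments). *Let $\gamma=\gamma_a\gamma_{a'}q/(q-1)$ and $\iota=\eta+\varsigma_i$. There is a function $\varpi$, with $\varpi(h)\to0$ as $h\to0$, such that*

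$$|\theta_i|\lesssim\iota^m,\qquad|\theta_i-\gamma\Gamma_{z_i}(\rho,\rho')|\lesssim\iota^{m-1}\{\iota^2+\varsigma_i+\varpi(h_i)\iota\},\qquad|\kappa_i|\lesssim(\iota+|\chi|+|\chi'|)^m .$$

*Proof.* Given the hidden variables, the ranks on the $X$ side are those of $t$ plus standard Gaussian noise. Here $t_j$ equals $\rho\cdot S_j$ plus a shift of size at most $\varsigma_i$. Thus $\theta_i=\mathbb E\{\Psi_a(t)\Psi_{a'}(t')\}$, and Lemma C.1 gives the first bound.

For the second, make three replacements. Replacing $\Psi_a\Psi_{a'}$ by $P_aP_{a'}$ costs $O(\iota^{m+1})$. Dropping the shifts costs $O(\varsigma_i\iota^{m-1})$. Giving all $q$ hidden pairs the law $\Pi_{z_i}$ costs $O\{\varpi(h_i)\eta^m\}$, since Assumption 2.4 makes the moments uniformly continuous in $z$.

Now expand $\mathbb E(P_aP_{a'})$ in monomials and compare it with $\mathbb EP_a\,\mathbb EP_{a'}$. By the definition of $m$, a monomial contributes to the difference only if its whole degree falls on one observation. The difference is therefore $\gamma\Gamma_{z_i}(\rho,\rho')$. Finally, exchangeability gives $\mathbb E\Psi_a(\epsilon t)=0$ for every $\epsilon$, so $\mathbb EP_a(t)=0$.

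For the third bound, condition also on the noise along $\tilde\omega$. This fixes $s_i(\tilde\omega)\in[-1,1]$. The two factors of $s_i(\omega)$ remain independent. The first has mean $\Psi_a\{(t+\chi\tilde G)/\sqrt{1-\chi^2}\}$, where $\tilde G\sim N(0,I_q)$ is the conditioned noise, and the second is analogous. If $|\chi|,|\chi'|\le1/2$, apply Lemma C.1. Otherwise the bound is trivial. □

All upper bounds below have $n\ge D$, and $o(1)$ refers to $D\to\infty$, uniformly over $\mathcal A$. We work on the following event of probability $1-o(1)$. First, $\max h_i\le Cn^{-1}\log n=o(D^{-1/2})$. Second, the $z_i$ of the odd blocks, and those of the even blocks, have empirical distribution functions within $o(1)$ of the uniform one.

*Proof of Theorem 2.5.* Let $\delta=D^{-m/2}$. For uniform directions and each fixed $p$, the variables $\eta,\chi,\chi'$ have $L^p$ norm $O(D^{-1/2})$, and $\varsigma_i$ has $L^p$ norm $O(h_i)$. By Lemma C.2, $\theta_i$ and $\kappa_i$ have $L^4$ norm $O(\delta)$, and $\theta_i=\gamma\Gamma_{z_i}(\rho,\rho')+o(\delta)$ in $L^2$.

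The pair $\sqrt D(\rho,\rho')$ converges, with all moments, to a standard Gaussian pair $(g,g')$. Given the $Z$-values, therefore,

$$\frac{\mathbb EF}{N^2\delta^2}=\gamma^2\,\mathbb E\iint e^{-|z-\tilde z|}\,\Gamma_z(g,g')\Gamma_{\tilde z}(g,g')\,dz\,d\tilde z+o(1).$$

The leading term is positive, because the Laplace kernel has a positive Fourier transform and $\Gamma$ is continuous and not identically zero.

Next expand $\mathbb E(K_{ij}K_{\tilde i\tilde j})$ over pairs of projections. The two projections coincide in a fraction $1/k$ of the terms.

- If the entries share no block, their covariance is $O(\delta^4/k)$.
- If they share one block, the expectation is $O(\delta^3+\delta^2/k)$.
- If they share both blocks, it is $O(\delta^2+1/k)$.

Consequently,

$$\frac{\operatorname{Var}F+\mathbb EV_1^2+\mathbb EV_2^2}{(N^2\delta^2)^2}\lesssim\frac1k+\frac1{N\delta}+\frac1{N\delta^2k}+\frac1{N^2\delta^2}+\frac1{N^2\delta^4k}.$$

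The right side is as small as we wish when the constant in the theorem is large. Also $\mathbb E\sum h_i^2\lesssim1/n$, so $\mathbb EB\lesssim1$, while $N\delta$ is large. The inequalities of Chebyshev and Markov now give rejection with probability at least $1-\beta$. □

### C.4 Proofs of the lower bounds

Take $\mu=\mu'=0$, and draw $U,U'$ independently from the Haar measure. It suffices to bound the average power. Dividing the projected variables by $\nu$ and $\nu'$ does not affect membership in $\mathcal N$, so we work with the rescaled pair.

#### C.4.1 Projected densities

Densities are taken with respect to standard Gaussian measure. The law $N(s,1)$ has density $e_s(x)=e^{sx-s^2/2}=\sum_js^jH_j(x)/\sqrt{j!}$. Given $Z=z$, the projected pair has density $M(x)M'(y)+J(x,y)$, where $M=\mathbb E_ze_{\rho\cdot S}$, $M'=\mathbb E_ze_{\rho'\cdot S'}$, and

$$J(x,y)=\sum_{j+j'\ge m}\frac{\operatorname{Cov}_z\{(\rho\cdot S)^j,(\rho'\cdot S')^{j'}\}}{\sqrt{j!\,j'!}}\,H_j(x)H_{j'}(y). \tag{6}$$

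By sub-Gaussianity, each coefficient in (6) is at most $(C\eta)^{j+j'}$ in absolute value.

Let $\eta\le c$. Jensen's inequality and centering give $M,M'\ge1/2$. The law $P^0$ with conditional density $MM'$ lies in $\mathcal N$, since its marginals are $O(\eta)$-Lipschitz in $z$.

**Lemma C.3** (Likelihood moments). *Let $f=J/(MM')$. For integers $p\ge2$ with $p\eta^2\le c$,*

$$\mathbb E_{P^0}(1+f)^p\le1+Cp^2\eta^{2m}.$$

*Proof.* Gaussian hypercontractivity states that $\|Q\|_l\le(l-1)^{\deg Q/2}\|Q\|_2$ for polynomials $Q$ and $l\ge2$. With (6) and $MM'\ge1/4$, it gives $\|f\|_{L^l(P^0)}\le C(\eta\sqrt l)^m$ for $2\le l\le p$. Since $f$ has mean zero and $\binom pl\le(ep/l)^l$,

$$\mathbb E_{P^0}(1+f)^p-1\le\sum_{l=2}^p(Cp\eta^ml^{m/2-1})^l\le(Cp\eta^m)^2\sum_{l\ge2}l^{m-2}\,2^{-(l-2)}.$$

The last step uses $Cp\eta^ml^{m/2-1}\le C(p\eta^2)^{m/2}\le1/2$. □

Let $R_\ell=d(|U^\top u_\ell|^2+|U'^\top u_\ell'|^2)$. For any fixed directions, Jensen's inequality and comparison with $\chi^2_{2d_0}$ give $\mathbb Ee^{R_\ell/4}\le2^{d_0}$. So, with probability at least $1-\varepsilon/4$,

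$$R_\ell\le C\Lambda\quad\text{and}\quad\eta_\ell^2\le4R_\ell/D\qquad\text{for all }\ell. \tag{7}$$

The second inequality follows from the first and $\Lambda\le cD\le cd$.

#### C.4.2 Proof of Theorem 3.2(i)

Condition on the directions. Put $w_\ell=\varepsilon_1(1+R_\ell)$, with $\varepsilon_1$ so small that $\mathbb Ee^{w_\ell}\le1+\varepsilon/2$. Let $\mathcal L_\ell$ be the likelihood ratio of the $\ell$-th projected sample with respect to $(P^0)^{\otimes n}$.

Fix $U,U'$ satisfying (7), and take $p=1+\lceil C_1\Lambda/w_\ell\rceil$. Then $p\lesssim\Lambda/(1+R_\ell)$, so

$$p\eta_\ell^2\lesssim\Lambda/D,\qquad np^2\eta_\ell^{2m}\lesssim n\Lambda^2(1+R_\ell)^{m-2}/D^m\lesssim n\Lambda^m/D^m .$$

Choose $C_1$ large, and then the constant $c$ of the theorem small. Under the alternative, Markov's inequality and Lemma C.3 give

$$\mathbb P(\mathcal L_\ell>e^{w_\ell})\le e^{-(p-1)w_\ell}\,\mathbb E_{P^0}\mathcal L_\ell^p\le e^{-C_1\Lambda+\Lambda}\le\frac{\varepsilon}{4k}.$$

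Let $\mathcal E$ be the event that (7) holds and $\mathcal L_\ell\le e^{w_\ell}$ for all $\ell$. Under the averaged alternative, $\mathbb P(\mathcal E)\ge1-\varepsilon/2$. A change of measure and the validity of $p_\ell$ under $P^0$ give

$$\mathbb P(\mathcal E,\ p_\ell\le t)\le t\,\mathbb Ee^{w_\ell}\le(1+\varepsilon/2)\,t. \tag{8}$$

Markov's inequality for the number of p-values at most $t$ now proves the top-$r$ claim.

For a general rule, toss an independent coin with success probability $(1+\varepsilon/2)^{-1}$. Keep all p-values if $\mathcal E$ occurs and the coin succeeds, and otherwise replace them all by 1. By (8), the new p-values are valid under the averaged alternative. The rule applied to them rejects with probability at most $\alpha$. Hence the original power is at most $(1+\varepsilon/2)\alpha+\varepsilon/2$. □

#### C.4.3 Proof of Theorem 3.3(i)

Fix directions and frames satisfying (7), so that every $\eta_\ell\le\bar\eta:=C\sqrt{\Lambda/D}$. We construct an array law that is close to the alternative $P$ and has all its triples in $\mathcal N$. If the squared Hellinger distance between the two is $\mathsf h^2$, every modular test has power at most $\alpha+C\sqrt n\,\mathsf h$. All constructions are conditional on $Z=z$.

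**Product envelopes.** Put $A(x)=\frac12\sum_{j+j'\ge m}(C\bar\eta)^{j+j'}H_j(x)^2$. Its Gaussian integral is $\vartheta\lesssim\bar\eta^m$. By (6), $|J_\ell(x,y)|\le A(x)+A(y)$.

For $0<t\le1$, let $Q_\ell^t$ have conditional density

$$(1+2t\vartheta)^{-2}\,(M_\ell+2tA)(x)\,(M_\ell'+2tA)(y).$$

It lies in $\mathcal N$, because $A$ does not depend on $z$. Since $M_\ell,M_\ell'\ge1/2$,

$$M_\ell(x)M_\ell'(y)+t\{A(x)+A(y)\}\le(1+2t\vartheta)^2\,Q_\ell^t(x,y). \tag{9}$$

**Completion.** Suppose a measure on $\mathbb R^{2k}$ has mass $1-s$ with $s>0$, and its $\ell$-th pair marginal is at most $Q_\ell^t$ for every $\ell$. Add $s$ times the product of the $k$ normalized deficits. The result is a probability measure whose pair marginals are exactly the $Q_\ell^t$.

**First bound.** By (9), completion applies to $P/(1+2\vartheta)^2$ with $t=1$. This gives $\mathsf h^2\lesssim\bar\eta^m$, which proves the first claim.

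**Second bound.** Now let the directions be independent and uniform. With probability at least $1-\varepsilon/4$, we also have $|\chi|,|\chi'|\le\bar\eta$ for all pairs of distinct projections. We may assume $t:=k\bar\eta^m\le1$, since otherwise the first bound suffices. Put $\delta^2=k\bar\eta^{2m}$.

Let $\Delta$ be the signed measure $\Pi_z$ minus the product of its marginals. It annihilates all polynomials of degree below $m$. On the space of $(S,S',G,G')$, define $g=\sum_\ell g_\ell$, where

$$g_\ell=\int e_{\rho_\ell\cdot(\tilde S-S)}(\hat u_\ell\cdot G)\;e_{\rho_\ell'\cdot(\tilde S'-S')}(\hat u_\ell'\cdot G')\,d\Delta(\tilde S,\tilde S').$$

We first bound the size of $g$. Given $(S,S')$, the Hermite coefficient of $g_\ell$ of bidegree $(j,j')$ vanishes for $j+j'<m$. Otherwise it is at most $\Upsilon(C\bar\eta)^{j+j'}$ in absolute value, where $\Upsilon=e^{c_0(|S|^2+|S'|^2)/4}$. The corresponding Hermite products for distinct projections have inner product $\chi^j\chi'^{j'}$. So the $(j,j')$ component of $g$ has squared $L^2$ norm at most

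$$\Upsilon^2(C\bar\eta)^{2(j+j')}(k+k^2\bar\eta^m)\le2k\Upsilon^2(C\bar\eta)^{2(j+j')}.$$

Hypercontractivity and summation give $\mathbb Eg^4\lesssim\delta^4$. Also $\mathbb Eg=0$.

We next compute marginals. Multiplication by $e_s(\hat u_l\cdot G)$ translates $G$ by $s\hat u_l$. Under the signed measure $g_lP$, the $\ell$-th pair therefore has density

$$\mathbb E_z\int e_{\rho_\ell\cdot S+\chi\rho_l\cdot(\tilde S-S)}(x)\;e_{\rho_\ell'\cdot S'+\chi'\rho_l'\cdot(\tilde S'-S')}(y)\,d\Delta ,$$

where $\chi,\chi'$ refer to $\omega_l$ and $\omega_\ell$. For $l=\ell$ this is $J_\ell$. For $l\ne\ell$, expand it as in (6), and then expand each coefficient binomially. Every term that survives $\Delta$ carries at least $m$ factors $\chi$ or $\chi'$. So the coefficients vanish for $j+j'<m$, and are otherwise at most $\bar\eta^m(C\bar\eta)^{j+j'}$. With the constant in $A$ large enough, this density is at most $\bar\eta^m\{A(x)+A(y)\}$ in absolute value.

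By (9), the $\ell$-th marginal of $(1-g)P$ is thus at most $(1+2t\vartheta)^2Q_\ell^t$.

It remains to restore positivity. The measure $(1-g)_+P$ is within squared Hellinger distance $\mathbb Eg^2\lesssim\delta^2$ of $P$. Each of its marginals exceeds the envelope by a measure of mass at most $\mathbb E(g-1)_+\le\mathbb Eg^4$. Remove these excesses one after another, by downweighting. The total mass removed is $O(k\delta^4)=O(\delta^2)$, since $k\delta^2=t^2\le1$.

Finally, divide by $(1+2t\vartheta)^2=1+O(\delta^2)$ and complete. These steps change the measure by $O(\delta^2)$ in total variation. Hence $\mathsf h^2\lesssim k\bar\eta^{2m}$, which proves the second claim. □

### C.5 Proofs of the matching upper bounds

Choose an interval $\mathcal I\subset[0,1]$ and a bounded open set $\mathcal O\subset\mathbb R^{2d_0}$ such that $\Gamma$ has constant sign and is bounded away from zero on $\mathcal I\times\mathcal O$. Sums over $i$ below run over the blocks with $z_i\in\mathcal I$. We compute $B$ with $L=1$, so $B\le4q^2$.

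*Proof of Theorem 3.2(ii).* The lower bound is part (i). For the upper bound, use

$$p_\ell=\min\Big[1,\ 2\exp\Big\{-\Big(\Big|\sum_is_i^\ell\Big|-B\Big)_+^2\Big/(2n)\Big\}\Big].$$

This is valid on $\mathcal N$, by Hoeffding's inequality and the bias bound in Appendix C.2.

Let $\epsilon=c_1\sqrt{\Lambda/D}$. The density of $\sqrt D\rho$ is proportional to $(1+|g|^2/d)^{-d/2}$, and so is at least $ce^{-|g|^2/2}$. For $c_1$ small and $k$ large, a projection satisfies $(\rho,\rho')\in\epsilon\mathcal O$ with probability at least $k^{-1/2}$. Some projection does so with probability at least $1-e^{-\sqrt k}$.

For the first such projection, $|U^\top u|\lesssim\sqrt{\Lambda/d}$ and $\hat u$ is still uniform, and likewise on the $Y$ side. Hence $\varsigma_i$ has $L^p$ norm $O(\sqrt\Lambda\,h_i)=o(\epsilon)$. Since $\epsilon$ is small, Lemma C.2 and Markov's inequality give $|\sum_i\theta_i|\gtrsim n\epsilon^m$ with probability close to one.

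If $n\ge CD^m/\Lambda^{m-1}$, then $n\epsilon^m$ is a large multiple of $\sqrt{n\Lambda}$. Hoeffding's inequality then gives $p_\ell\le\alpha/k$ with probability at least $1-\beta$. □

*Proof of Theorem 3.3(ii).* Split the sample in half and form blocks within each half. The first half selects projections, and the second half tests their average. Let $\bar\Gamma\not\equiv0$ be the average of $\Gamma_z$ over $\mathcal I$.

**Selection.** Since $k\ge d$, least squares recovers $X$ and $Y$ from the array under the alternative. Fix a small $\epsilon_0>0$. For unit vectors $w,w'$, compute the block scores of

$$\big(\epsilon_0\sigma^{-1}w\cdot X+G_0,\ \ \epsilon_0\sigma^{-1}w'\cdot Y+G_0'\big),$$

where $G_0,G_0'$ are fresh standard normal variables for each observation.

The shifts are $O(\sqrt d\,h_i)=o(1)$, because $n\ge d$. By the proof of Lemma C.2, the average score has mean

$$\gamma\epsilon_0^m\{\bar\Gamma(U^\top w,U'^\top w')+O(\epsilon_0)\}+o(1),$$

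uniformly in $(w,w')$. Each score is determined by the signs of $2(q-1)$ affine functions of $(w,w')$. The class therefore has VC-subgraph dimension $O(d)$, and the average deviates from its mean by $O_P(\sqrt{d/n})$ uniformly.

For $n\ge Cd$, a maximizer $(\hat w,\hat w')$ of the absolute average thus satisfies $|\bar\Gamma(U^\top\hat w,U'^\top\hat w')|\ge c$ with probability close to one. Under the alternative, it is independent of the directions.

Take $\tau\in[C,c\Lambda]$ and put $\epsilon=\sqrt{\tau/D}$. Keep the projections for which both $u_\ell\cdot\hat w$ and $u_\ell'\cdot\hat w'$ lie in $[\sqrt{\tau/d},2\sqrt{\tau/d}]$. Each is kept with probability at least $e^{-C_2\tau}$, where $C_2$ is absolute. With high probability, the number kept is $k'\ge ke^{-C_2\tau}/2\ge\sqrt k$.

**Test.** On the second half, let $\bar s_i\in[-1,1]$ be the average of $s_i^\ell$ over the kept projections, or zero if none is kept. With $x=\log(8/\alpha)$, reject when

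$$\Big|\sum_i\bar s_i\Big|>C\Big\{\Big(x\sum_i\bar s_i^2\Big)^{1/2}+x\Big\}+B .$$

Suppose all triples lie in $\mathcal N$. Given the first half and the $Z$-values, the $\bar s_i$ are independent and $\sum|\mathbb E\bar s_i|\le B$. By (F1) and (F2), the test has level $\alpha$, so it is modular.

**Power.** Given the first half and the set of kept indices, the kept projections are independent and identically distributed. In every fixed $L^p$ they satisfy

$$\rho=\sigma(u\cdot\hat w)\,U^\top\hat w+O(\epsilon\tau^{-1/2}+\epsilon^3),\qquad\varsigma_i=O(\sqrt\tau\,h_i)=o(\epsilon),\qquad\chi=O(\epsilon),$$

where $\sigma(u\cdot\hat w)\in[\epsilon,2\epsilon]$. The same holds on the $Y$ side.

Since $\tau$ is large and $\epsilon$ is small, Lemma C.2 gives two estimates. First, as a function of one kept projection, $\sum_i\theta_i$ has mean of absolute value at least $cn\epsilon^m$ and $L^2$ norm $O(n\epsilon^m)$. Its average over the $k'$ kept projections is therefore of order $n\epsilon^m$ with high probability. Second, $\mathbb E\bar s_i^2\lesssim\epsilon^m+1/k'$.

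By the inequalities of Markov and Chebyshev, the test rejects with probability at least $1-\beta$ once

$$n\ge C\big(d+\epsilon^{-m}+\epsilon^{-2m}/k'\big).$$

A constant $\tau$ gives the first bound of the theorem. If $k\ge D^m$, then $\tau=c\Lambda$ and $k'\ge\sqrt k\ge\epsilon^{-m}$ give the second. □
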